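# A short proof of the logarithmic noise limit in crypto-tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elser's information criterion for assembling unoriented diffraction data is met when the number of photons per tomograph is logarithmic in the number $M$ of resolution elements. The original derivation combines two limiting approximations with a numerically determined scaling function. We give a complete proof from two applications of Jensen's inequality and the fact that $\pi/2<1+\gamma$, where $\gamma$ is Euler's constant. For weak signals the threshold is asymptotically $[2/(1-\gamma)]\log M\approx4.73\log M$ photons. We also obtain the scaling function in closed form, and show that failure of the criterion does not preclude reconstruction from unlimited data.

---

A noisy section of a signal, taken at an unrecorded position, is informative about two things at once. Part of its information concerns the signal, and the rest only locates the section. When the noise is strong the second part dominates, and data become much less useful than their number would suggest. Elser [1] named this situation *crypto-tomography* and proposed the point where the two parts are equal as its noise limit.

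The motivating example is single-molecule imaging with x-ray free electron lasers [2], where each pulse yields a few photons from a randomly oriented molecule. For a model of that experiment, Elser found that the noise limit grows only logarithmically with the size of the object. Here we prove this from first principles, with explicit bounds at finite size. The proof ends at (19) and (20). Two supplements follow it, one on the scaling function and one on the meaning of the criterion.

In the model, the signal $W(\theta)=\{w_1(\theta),\ldots,w_N(\theta)\}$ at $N$ detector pixels is

$$
w_n(\theta)=|a_n(\theta)|^2,\qquad a_n(\theta)=\sum_{m=1}^{M}\Psi_{mn}e^{im\theta}. \tag{1}
$$

Shifting the range of $m$ leaves $w_n$ unchanged. The $\Psi_{mn}$ are independent circular complex Gaussians of variance $\mu/M$, so each $w_n(\theta)$ has the Wilson density $e^{-w/\mu}/\mu$. This ensemble is implicit in [1], which uses both Wilson statistics and the independence of sums and differences of the elements. A measurement draws a hidden uniform angle $\theta$ and returns counts $K=\{k_1,\ldots,k_N\}$ with probability

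$$
p(K|W(\theta))=\prod_{n=1}^N p(k_n|w_n(\theta)),\qquad p(k|w)=\frac{w^k}{k!}e^{-w}. \tag{2}
$$

Brackets denote averages over all random variables, and logarithms are natural. We write $P=N\mu$ for the mean photon number and assume

$$
M\ge2,\qquad P\ge1,\qquad \mu\le1/50. \tag{3}
$$

This range contains the limit analyzed in [1], where $M$, $N$ and $P$ are large and $\mu\to0$.

Huldt *et al.* [3] found that sorting measurements by their cross-correlations requires $P\gg\sqrt N$. Elser instead compared two mutual informations [4], requiring that a measurement say more about the signal than, given the signal, it says about the angle:

$$
I(K,W)>J,\qquad J=\langle I(K,\theta)\rangle_W. \tag{4}
$$

His main result is that, in the limit just described, (4) requires

$$
N\mu>4.5\,I_\infty,\qquad I_\infty=\log\left(M\sqrt{\frac{2\pi}{6e}N\mu}\right). \tag{5}
$$

To reach it he estimated $J$ separately for few and for many photons, the latter through a Gaussian approximation of the distribution of $\theta$ given $K$. He then postulated a scaling form between these limits and evaluated it numerically. Loh and Elser [5] later extended the criterion to three dimensions, where they also evaluated it numerically. We know of no earlier rigorous derivation.

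Our method is the one Haussler and Opper [6] used to bound a mutual information above by relative entropies and below by Hellinger overlaps. We derive the two inequalities we need. In general they can differ by a constant factor, but in this model the threshold turns out to lie just inside the region where they agree to leading order. The crossover between few and many photons therefore never has to be computed.

We begin, as in [1], with the chain rule. The counts depend on $W$ and $\theta$ only through the $N$ independent intensities $w_n(\theta)$, so

$$
I(K,W)+J=N I(\mu)\equiv T, \tag{6}
$$

where $I(\mu)$ is the mutual information of one count $k$ and its intensity $w$. Criterion (4) thus reads $J<T/2$.

Comparing $p(k|w)$ and its marginal $p(k)=\mu^k/(1+\mu)^{k+1}$ with the Poisson distribution of mean $\mu$ gives $I(\mu)=\langle w\log(w/\mu)\rangle-D$. The first term is $\mu\Gamma'(2)=(1-\gamma)\mu$. The second,

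$$
D=\mu-(1+\mu)\log(1+\mu)+\langle\log k!\rangle,
$$

is the relative entropy of the marginal with respect to that Poisson distribution. Hence $0\le D\le\langle\log k!\rangle\le\langle k(k-1)\rangle/2=\mu^2$, and

$$
(1-\gamma-\mu)P\le T\le(1-\gamma)P. \tag{7}
$$

Both bounds on $J$ will involve only one pixel at two angles. Let $a,a'$ be its amplitudes at $\theta$ and $\theta+\phi$, and let $w,w'$ be the intensities, whose joint distribution is symmetric. Then $a'=\rho a+\sqrt{1-r}\,z$, where $z$ is an independent copy of $a$, $\rho=M^{-1}\sum_m e^{im\phi}$, and

$$
r=|\rho|^2=\frac{\sin^2(M\phi/2)}{M^2\sin^2(\phi/2)}
=1-\frac{2}{M^2}\sum_{m,m'}\sin^2\frac{(m-m')\phi}{2}. \tag{8}
$$

Averaging over $z$ shows that $\langle w'^j|w\rangle$ is a polynomial in $w$ of the form $r^jw^j+{}$lower powers. In particular,

$$
\langle w'|w\rangle=rw+(1-r)\mu. \tag{9}
$$

The orthonormal (Laguerre) polynomials of the Wilson density therefore satisfy $\langle L_i(w)L_j(w')\rangle=r^j\delta_{ij}$ for $i\ge j$, and by symmetry for all $i,j$. This identity is classical [7]. Expanding any square-integrable $g$ as $\sum_j c_jL_j$, we obtain

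$$
\langle g(w)g(w')\rangle=\sum_{j\ge0}c_j^2r^j\le r\langle g^2\rangle+(1-r)\langle g\rangle^2. \tag{10}
$$

For the upper bound, write the definition of $J$ in terms of a likelihood ratio:

$$
J=-\left\langle\log\int_{-\pi}^{\pi}\frac{d\phi}{2\pi}\Lambda(\phi)\right\rangle,\qquad
\Lambda(\phi)=\frac{p(K|W(\theta+\phi))}{p(K|W(\theta))}. \tag{11}
$$

Using the symmetry of $w$ and $w'$, then (9) and $\langle(w-\mu)\log w\rangle=\mu$, we find

$$
-\langle\log\Lambda\rangle=N\left\langle w\log\frac{w}{w'}\right\rangle
=N\langle(w-w')\log w\rangle=P(1-r). \tag{12}
$$

The mean of $(m-m')^2$ in (8) is $(M^2-1)/6$, so $1-r\le M^2\phi^2/12$. Restrict the integral in (11) to the window $|\phi|\le\pi/(M\sqrt P)$, on which the mean of (12) is at most $\pi^2/36$. Jensen's inequality on this window gives

$$
J\le\log(M\sqrt P)+\frac{\pi^2}{36}<I_\infty+1. \tag{13}
$$

For the lower bound, write $J=\langle\log[2\pi p(\theta|K,W)]\rangle$. Because relative entropy is nonnegative, this average cannot increase when $p(\theta|K,W)$ is replaced by another conditional density. We choose the one proportional to $\sqrt{p(K|W(\theta))}$ and apply Jensen's inequality again:

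$$
J\ge-\left\langle\log\int\frac{d\phi}{2\pi}\sqrt\Lambda\right\rangle
\ge-\log\int\frac{d\phi}{2\pi}\langle\sqrt\Lambda\rangle. \tag{14}
$$

The last average factorizes over pixels. Put $g_k(w)=\sqrt{p(k|w)}$, so that $\sum_kg_k^2=1$, and let $\beta=1-\sum_k\langle g_k\rangle^2$. By (10),

$$
\langle\sqrt\Lambda\rangle=\Big(\sum_k\langle g_k(w)g_k(w')\rangle\Big)^N
\le[1-\beta(1-r)]^N\le e^{-N\beta(1-r)}. \tag{15}
$$

To evaluate $\beta$, note that $\sum_kg_k(w)g_k(w')=e^{-(\sqrt w-\sqrt{w'})^2/2}$. Let $u,v$ be independent exponential variables of mean one, with moments $\langle u^s\rangle=\Gamma(1+s)$. From $1-e^{-y}\ge y-y^2/2$ and $\mu\le1/50$,

$$
\beta=\left\langle1-e^{-\mu(\sqrt u-\sqrt v)^2/2}\right\rangle
\ge\left(1-\frac\pi4\right)\mu-\frac{10-3\pi}{8}\mu^2\ge0.213\,\mu. \tag{16}
$$

It remains to integrate $e^{-t(1-r)}$ with $t=0.213P$. For $|\phi|\le\pi/M$, every sine in the sum (8) obeys $|\sin y|\ge2|y|/\pi$. Hence $1-r\ge(M^2-1)\phi^2/(3\pi^2)\ge(M\phi/2\pi)^2$, and the integrand is bounded by a Gaussian.

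For $\pi/M\le|\phi|\le\pi$ we have $r\le[M\sin(\pi/2M)]^{-2}\le1/2$. Convexity in $r$ then bounds the integrand by $e^{-t}+2re^{-t/2}$. Since $\int r\,d\phi/2\pi=1/M$ and $e^{-t/2}\le1/\sqrt{et}$, the two ranges together give

$$
\int\frac{d\phi}{2\pi}e^{-t(1-r)}
\le\frac{\sqrt\pi}{M\sqrt t}+e^{-t}+\frac{2e^{-t/2}}{M}
\le e^{-t}+\frac{3}{M\sqrt t}. \tag{17}
$$

Inserting this in (14) and using the definition of $I_\infty$,

$$
e^{-J}\le e^{-0.213P}+4.1\,e^{-I_\infty}. \tag{18}
$$

Now compare the two rates per photon in (7) and (16):

$$
\frac{1-\gamma}{2}=0.21139\ldots\;<\;1-\frac\pi4=0.21460\ldots
$$

This is the inequality $\pi/2<1+\gamma$. It makes the first term of (18) smaller than $e^{-T/2}$, so the criterion can only be met through the second. Explicitly, (7) and $P\ge1$ give $0.213P\ge T/2+0.0016$. If $J<T/2$, then (18) implies

$$
(1-e^{-0.0016})\,e^{-T/2}<4.1\,e^{-I_\infty},
$$

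and so $T/2>I_\infty-8$. Conversely, $T/2\ge I_\infty+1$ implies $J<T/2$ by (13). We have proved that, throughout the range (3),

$$
\boxed{\begin{aligned}
&\text{criterion (4) holds if } NI(\mu)\ge2I_\infty+2,\\
&\text{criterion (4) fails if } NI(\mu)\le2I_\infty-16.
\end{aligned}} \tag{19}
$$

By (7), the criterion therefore requires $N\mu>4.73\,(I_\infty-8)$. Since $I_\infty>\log M-1/2$, this yields Elser's inequality (5) for all sufficiently large $M$. The two halves of (19) also fix the sharp threshold as $M\to\infty$ and $\mu\to0$:

$$
N\mu\sim\frac{2}{1-\gamma}\,I_\infty\sim\frac{2}{1-\gamma}\log M,\qquad \frac{2}{1-\gamma}=4.7305\ldots \tag{20}
$$

This completes the proof. The limiting coefficient is slightly larger than the numerical estimate 4.5. Our additive constants are not optimized: they do not single out the factor $2\pi/6e$ in $I_\infty$, and they are too coarse to test that estimate at the small sizes simulated in [1].

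Although the proof bypassed the scaling function, it is easily recovered. We show that, uniformly over (3),

$$
J\sim\min(T,I_\infty)\qquad(M\to\infty). \tag{21}
$$

The upper bound follows from (6) and (13). When $0.213P\ge I_\infty$, inequalities (13) and (18) give $|J-I_\infty|<2$ for every $M$, which is the many-photon limit of [1]. We may thus assume $0.213P<I_\infty$, so that $P=O(\log M)$ and $I_\infty\sim\log M$.

Here we use Shannon's random coding idea [4]. By (8), the amplitudes at the $M$ angles $\theta+2\pi j/M$, $0\le j<M$, are uncorrelated and hence independent. Define $\ell_j=\log[p(K|W(\theta+2\pi j/M))/p(K)]$. For $j\ne0$, the mean of $e^{\ell_j}$ given $K$ and $W(\theta)$ is one. By the chain rule, $J$ is at least the information in $K$ about $\theta$ when both $W$ and $\theta$ modulo $2\pi/M$ are known. Jensen's inequality then gives

$$
J\ge\left\langle\ell_0-\log\frac1M\sum_je^{\ell_j}\right\rangle
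\ge T-\langle\log(1+e^{\ell_0}/M)\rangle. \tag{22}
$$

The variable $\ell_0$ has mean $T$ and is a sum of $N$ independent copies of

$$
k\log(w/\mu)-w+(k+1)\log(1+\mu)-\log k!.
$$

Each of these four terms has mean square $O(\mu)$, because $\langle k^2|w\rangle=w+w^2$ and $\langle k^4\rangle=O(\mu)$. So $\ell_0$ has variance $O(P)$.

The function $\log(1+e^y/M)$ has slope between zero and one. For $s>0$ it therefore exceeds its value at $y=T+s$ by at most $\max(y-T-s,0)\le(y-T)^2/4s$. With $s=\sqrt{\log M}$, (22) becomes

$$
J\ge-\log(e^{-T}+e^s/M)-O(P/s).
$$

Since $T\ge0.4P\ge0.4$, the first term is asymptotic to $\min(T,\log M)$. The second is negligible because $P=O(\min(T,\log M))$. This proves (21), including the few-photon limit $J\sim T$. As $\mu\to0$ it is the scaling law $J\sim I_\infty f(N\mu/I_\infty)$ of [1], with

$$
f(x)=\min\{(1-\gamma)x,\,1\}. \tag{23}
$$

We close with the meaning of the criterion. Reference [1] presents (4) as necessary for a unique reconstruction from unlimited data. That reading is false, which is why we stated our result as one about (4) itself. Loh and Elser [5] already describe the criterion as a crossover between easy and hard reconstructions, and Philipp *et al.* [8] reconstructed an image from 2.5 photons per frame. In the present model, for any $M\ge2$, $N\ge3$ and $\mu>0$, unlimited data almost surely determine $W$ up to the unavoidable symmetry $\theta\to\theta_0\pm\theta$.

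The argument uses photon correlations, in the spirit of Kam [9]. Unlimited data determine the joint factorial moments of the counts. These are the ordinary moments of the distribution $\nu$ of the point $W(\theta)\in\mathbb R^N$ at fixed $W$, and they determine $\nu$ because its support is compact. If $\theta\mapsto W(\theta)$ is one-to-one, that support is a simple closed curve, and the angle spanned by any arc is $2\pi$ times its $\nu$-measure. This recovers the signal.

A standard grid argument shows that the map is almost surely one-to-one. For two angles at least $\epsilon$ apart on the circle, $1-r$ is bounded away from zero, so $a'$, and hence $w'$, has a bounded density given $a$. Suppose $W$ has Lipschitz constant at most $C$ and takes equal values at angles at least $2\epsilon$ apart. On a grid of spacing $\eta<\epsilon$, one of the $O(\eta^{-2})$ pairs at least $\epsilon$ apart then has $|w_n-w_n'|\le C\eta$ for every $n$. The probability of this is $O(\eta^{N-2})$, which vanishes as $\eta\to0$. A countable union over $C$ and $\epsilon$ finishes the argument.

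The logarithmic threshold (20) is thus a statement about rates. By (6), it is the photon number at which an unoriented measurement carries half as much information about the signal as an oriented one.

---

[1] V. Elser, *Noise limits in the assembly of diffraction data*, arXiv:0709.3858 (2007). See also IEEE Trans. Inf. Theory **55**, 4715 (2009). Our comparisons are with the 2007 preprint only.

[2] R. Neutze, R. Wouts, D. van der Spoel, E. Weckert, and J. Hajdu, Nature **406**, 752 (2000).

[3] G. Huldt, A. Szőke, and J. Hajdu, J. Struct. Biol. **144**, 219 (2003).

[4] C. E. Shannon, Bell Syst. Tech. J. **27**, 379 (1948).

[5] N.-T. D. Loh and V. Elser, Phys. Rev. E **80**, 026705 (2009); arXiv:0904.2581.

[6] D. Haussler and M. Opper, Ann. Statist. **25**, 2451 (1997); Proc. Conference on Computational Learning Theory (1995), p. 402.

[7] W. F. Kibble, Sankhyā **5**, 137 (1941). For the derivation of such correlation bounds from conditional moments, see N. Papadatos and T. Xifara, arXiv:1204.1632.

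[8] H. T. Philipp, K. Ayyer, M. W. Tate, V. Elser, and S. M. Gruner, *Solving structure with sparse, randomly-oriented x-ray data*, arXiv:1203.3353 (2012).

[9] Z. Kam, Macromolecules **10**, 927 (1977). The sufficiency of higher correlations at low photon numbers is also discussed by V. Elser, arXiv:1007.3777 (2010).
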